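# How Many Assignment Instances Does a Job Need? Preset Resource Allocation in Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

## Abstract

In Mobile Edge Computing (MEC), a job can meet its deadline with more bandwidth and less computation, or the reverse. Joint offloading and resource allocation exploits this freedom by listing every allocation of every job as an assignment instance. We ask what worst-case fraction of the optimal utility survives when a deterministic rule, seeing only a job's own demands at a server, keeps just $h$ of these instances. We assume hard deadlines, $d$ divisible resources, and stage times inversely proportional to the allocated shares.

In the limit of small jobs, the best rule with $h=1$ retains exactly $\cos^2(\pi/8)\approx85.4\%$ for $d=2$. We determine this fraction for every $d$. It is asymptotic to $2/\sqrt d$, against $1/d$ for equal or proportional deadline splitting. For small jobs and $d=2$, the least possible loss with $h$ instances is $(\kappa^2+o(1))/h^2$, where $\kappa\approx0.74$ is an elliptic integral, and seven instances retain $99\%$. For jobs of arbitrary size and any fixed $h$, the best fraction is $1/2$ for $d=2$ and $\Theta(d^{-2/3})$ as $d$ grows.

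## 1 Introduction

MEC lets vehicles and other devices send time-critical jobs to nearby edge servers (ES). An offloaded job is uploaded and then processed, and both stages draw on one deadline. The operator must therefore choose an ES for each job, and also decide how much of each resource the job receives.

Gao and Easwaran [1] distinguish the Deadline-constrained job Offloading Problem (DOP), where allocations are given, from the Deadline-constrained job Offloading and resource Allocation Problem (DOAP), where they are optimized too. They model DOAP by listing all *assignment instances* of a job, each consisting of an ES and an allocation, and obtain a $\frac16$-approximation. Gao *et al.* [2] extend this approach to systems with forwarding. With hard deadlines and no forwarding, DOAP is also a separable assignment problem in the sense of Fleischer *et al.* [3]. Other work, such as that of Wang *et al.* [4], presets the time given to each stage and so turns DOAP into DOP.

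These studies concern how to solve one problem or the other. They leave open how far apart the two problems are *when the preset allocations are chosen as well as possible*, and how many assignment instances it takes to close the gap. We know of no earlier answer.

Three other lines of work come closest. Kao and Garcia-Molina [5] compare deadline-splitting heuristics by simulation. Christodoulou *et al.* [6] show that the best way to split each task among $d$ unrelated machines, without seeing the other tasks, loses a factor $(d+1)/2$ in makespan. Diakonikolas and Yannakakis [7] approximate a single trade-off curve by the convex hull of a few points, whereas our error is measured on a whole set of competing jobs.

In this paper, we answer both questions for hard deadlines, divisible resources and inversely proportional stage times. Vu *et al.* [8] use this delay model with $d=3$ resources and give closed-form tests for detecting feasible and infeasible job sets. Our starting point is an exact test: jobs can share an ES if and only if the matrix of square roots of their demands has operator norm at most one. From it we derive the best fractions achievable by deterministic rules that see only a job's own demands.

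| Jobs | Resources | Instances per job and ES | Best fraction | Theorem |
|---|---|---|---|---|
| small | $2$ | $1$ | $\cos^2(\pi/8)$ | 1 |
| small | $d$ | $1$ | exact; $2/(1+\sqrt d)$ for square $d$ | 1 |
| small | $2$ | $h\to\infty$ | $1-(\kappa^2+o(1))/h^2$ | 2 |
| any size | $2$ | any fixed $h$ | $1/2$ | 3 |
| any size | $d$ | any fixed $h$ | $\Theta(d^{-2/3})$ | 4 |

These fractions compare two optima. The impossibility results therefore hold whatever algorithm makes the offloading decisions.

## 2 System Model and Problem Formulation

This section defines the model and the quantities we study, and proves two lemmas used throughout.

### 2.1 System Architecture

Each ES has $d\ge2$ divisible resources, each with capacity normalized to $1$. The resources of [1] are bandwidth and computation, so $d=2$ there. A downlink or a separate accelerator increases $d$.

At each accessible ES, a job has a nonnegative utility and a nonzero *demand* $a\in\mathbb R_{\ge0}^d$. Both may depend on the ES. The entry $a_r$ is the fraction of the job's time budget that stage $r$ takes when it has all of resource $r$. Fixed overheads and a vehicle's remaining coverage time can be absorbed into this budget.

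**Definition 1 (Feasible Allocation).** An allocation $x\in[0,1]^d$ is *feasible* for demand $a$ if

$$\sum_{r:\,a_r>0}\frac{a_r}{x_r}\le1. \tag{1}$$

An assignment instance of a job is an accessible ES together with a feasible allocation.

The *size* of a job at an ES is $\|a\|_1$, the least common share of all resources with which it meets its deadline. We assume $\|a\|_1\le1$. Its *root vector* is $v=(\sqrt{a_1},\dots,\sqrt{a_d})$.

Allocations *fit* if their sum is at most $1$ in every coordinate. A set of jobs at one ES is *admissible* if its jobs have feasible allocations that fit. Vector inequalities are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $e_r$ is the $r$-th unit vector.

### 2.2 Problem Formulation

Problem $\mathbf P$ is to select at most one assignment instance per job, so that the allocations at every ES fit and the total utility is maximum.

**Definition 2 (Preset Rule).** An *$h$-rule* is a deterministic map $\Phi$ from demands to nonempty sets of at most $h$ feasible allocations. Problem $\mathbf P_\Phi$ is $\mathbf P$ with each demand $a$ restricted to the allocations in $\Phi(a)$.

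For $h=1$, $\mathbf P_\Phi$ is a DOP. Let $\alpha_\sigma(\Phi)$ be the infimum of $\mathrm{OPT}(\mathbf P_\Phi)/\mathrm{OPT}(\mathbf P)$ over inputs with positive optimum and all sizes at most $\sigma$. The best fractions for arbitrary jobs and for small jobs are

$$\alpha(d,h)=\sup_\Phi\alpha_1(\Phi),\qquad \alpha^\circ(d,h)=\lim_{\sigma\to0}\ \sup_\Phi\alpha_\sigma(\Phi),$$

where $\Phi$ ranges over $h$-rules. We prove guarantees separately for the admissible set that an optimal solution places at each ES. All our impossibility results use a single ES.

For a positive vector $w$, define

$$y_r(v,w)=\frac{v_r\langle v,w\rangle}{w_r}. \tag{2}$$

This is a square-root capacity assignment in the style of Kleinrock [9]. The first lemma is Schur's test and its converse [10, 11], read as a statement about deadlines.

**Lemma 1.** *For a set $S$ of jobs, the following are equivalent.*

1. *$S$ is admissible.*
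2. *$\sum_{j\in S}\langle v_j,w\rangle^2\le\|w\|^2$ for all $w\in\mathbb R^d$.*
3. *$\sum_{j\in S}\langle v_j,w\rangle v_j\le w$ for some positive $w$.*

*Proof.* If $x$ is feasible, the Cauchy–Schwarz inequality gives

$$\langle v,w\rangle^2\le\Big(\sum_{r:\,a_r>0} \frac{a_r}{x_r}\Big)\Big(\sum_r x_rw_r^2\Big)\le\sum_rx_rw_r^2. \tag{3}$$

Summing over jobs shows that 1 implies 2.

Under 2, the nonnegative symmetric matrix $\sum_jv_jv_j^{\mathsf T}$ has spectral radius at most $1$. Concatenating positive Perron vectors of its irreducible blocks gives 3.

Under 3, the vectors $y(v_j,w)$ fit, and each satisfies (1) with equality. This gives 1. ∎

For a price vector $q\ge0$, $q\ne0$, let $c_\Phi(S,q)=\sum_{j\in S}\min_{x\in\Phi(a_j)}\langle q,x\rangle$.

**Lemma 2.** *Let $\rho\ge1$, and let $S$ range over admissible sets of jobs of size at most $\sigma$.*

*(i) If $c_\Phi(S,q)\ge\rho\|q\|_1$ for some $S$ and $q$, then $\alpha_\sigma(\Phi)\le1/\rho$.*

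*(ii) If $c_\Phi(S,q)\le\rho\|q\|_1$ for all $S$ and $q$, and $\Phi$ gives these jobs no share above $\theta<1/d$, then $\alpha_\sigma(\Phi)\ge(1-d\theta)/\rho$.*

*Proof.* For (i), give job $j$ the utility $\min_{x\in\Phi(a_j)}\langle q,x\rangle$. Then $\mathbf P$ earns $c_\Phi(S,q)$, while $\mathbf P_\Phi$ earns at most $\|q\|_1$.

For (ii), by hyperplane separation, the set $\sum_j\operatorname{conv}\Phi(a_j)$ contains a point at most $\rho\mathbf1$. Scale it by $(1-d\theta)/\rho$. This shows that the linear relaxation of $\mathbf P_\Phi$ on $S$, with capacities reduced to $1-d\theta$, earns that fraction of the utility of $S$.

We round an optimal vertex by the counting argument of [12]. With slack variables included, the vertex has at most $|S|+d$ nonzero variables, and each job's constraint contains at least one. Hence at most $d$ jobs are fractional. Serve each of them fully with any allocation from $\Phi$. This loses no utility and adds at most $d\theta$ to each load. ∎

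Sections 3 and 4 concern small jobs. There, a job for which a formula gives a share above $1$ receives the allocation $\mathbf1$ instead. This does not affect the limit $\sigma\to0$.

## 3 Root Splitting Algorithm

This section presents $\mathtt{RootSplit}$, an optimal $1$-rule for small jobs. Let $(\xi,\beta)$ attain

$$\rho_d=\min\big\{\xi^2+(d-1)\beta^2:\ \xi+(m-1)\beta\ge\sqrt m\ \text{ for }m=1,\dots,d\big\}. \tag{4}$$

> **Algorithm 1: $\mathtt{RootSplit}(a)$**
>
> 1. Set $v_r\leftarrow\sqrt{a_r}$ for each $r$.
> 2. Return $x$ with $x_r=\big(\xi v_r+\beta\sum_{s\ne r}v_s\big)^2$.

For $d=2$ and $d=3$, the parameters are $\xi=1$ and $\beta=\sqrt2-1$.

**Theorem 1.** *For every $d\ge2$, $\alpha^\circ(d,1)=1/\rho_d$, and $\mathtt{RootSplit}$ attains this value as $\sigma\to0$. Moreover, $1/\rho_2=\cos^2(\pi/8)$, $\rho_3=7-4\sqrt2$, and*

$$\frac{1+\lfloor\sqrt d\rfloor}2\le\rho_d\le\frac{1+\sqrt d}2.$$

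*Proof.* By concavity of the square root, $(1,\sqrt2-1)$ is feasible in (4), with value below $d$. Since $\xi\ge1$, it follows that $\beta\le\sqrt2-1$. Also, $\beta\le0$ would force $\xi^2\ge d$. Thus $0<\beta<\xi$.

**Deadlines.** Put $t_r=(\xi-\beta)v_r/(\beta\|v\|_1)$. The sum of the $t_r$ does not depend on $v$, and

$$\sum_r\frac{a_r}{x_r}=(\xi-\beta)^{-2}\sum_r\Big(\frac{t_r}{1+t_r}\Big)^2.$$

Consider a maximizer on this simplex. Two coordinates $t,t'$ with fixed sum $T$ contribute

$$2-\frac{6+2T}{D}+\frac{(2+T)^2}{D^2},\qquad D=(1+t)(1+t'),$$

to the last sum. This expression is strictly convex in $1/D$. Its maximum therefore occurs only at an extreme value of $D$, where $tt'=0$ or $t=t'$. So the nonzero coordinates of the maximizer are all equal. If there are $m$ of them, then $\sum_ra_r/x_r=m/(\xi+(m-1)\beta)^2\le1$.

**Guarantee.** Let $w^r$ have entry $\xi$ at $r$ and $\beta$ elsewhere. Then $x_r=\langle v,w^r\rangle^2$ and $\|w^r\|^2=\rho_d$. By Lemma 1, an admissible set puts load at most $\rho_d$ on every resource. Each share is at most $\rho_d\sigma$, so Lemma 2(ii) gives $1/\rho_d$ in the limit.

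**Impossibility.** The optimality conditions of (4) give multipliers $\mu_m\ge0$, positive only on tight constraints, such that

$$\xi=\sum_m\mu_m,\qquad(d-1)\beta=\sum_m(m-1)\mu_m. \tag{5}$$

In particular, $\sum_m\mu_m\sqrt m=\sum_m\mu_m(\xi+(m-1)\beta)=\rho_d$.

For a nonempty set $R$ of resources, a job of type $R$ has demand $\varepsilon\mathbf1_R$. Put $N_m=\mu_m/\big(\varepsilon\sqrt m\binom{d-1}{m-1}\big)$. Let $S_r$ contain $\lfloor N_{|R|}\rfloor$ jobs of each type $R\ni r$. By tightness and (5),

$$\sum_{j\in S_r}\langle v_j,w^r\rangle v_j\le\sum_m\frac{\mu_m}{\binom{d-1}{m-1}}\sum_{R\ni r,\ |R|=m}\mathbf1_R=w^r.$$

So every $S_r$ is admissible.

Any feasible allocation for type $R$ has $\sum_{r\in R}x_r\ge\varepsilon|R|^2$, by the inequality of arithmetic and harmonic means. Hence every rule $\Phi$ satisfies

$$\sum_rc_\Phi(S_r,e_r)\ge\sum_m\binom dm\lfloor N_m\rfloor\varepsilon m^2\ \xrightarrow{\ \varepsilon\to0\ }\ d\sum_m\mu_m\sqrt m=d\rho_d.$$

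Applying Lemma 2(i) to the largest term on the left gives $\alpha_\sigma(\Phi)\le1/\rho_d$ for every $\sigma>0$.

**Values.** For $d\le3$, the point $(1,\sqrt2-1)$ satisfies (5) with $\mu_2=(d-1)(\sqrt2-1)$ and $\mu_1=1-\mu_2\ge0$, so it is optimal. This gives $\rho_2=4-2\sqrt2=\sec^2(\pi/8)$ and $\rho_3=7-4\sqrt2$.

For every $d$, the point $\xi=(d^{1/4}+d^{-1/4})/2$, $\beta=d^{-1/4}/2$ is feasible by the AM–GM inequality and has value $(1+\sqrt d)/2$. Finally, for $m=\lfloor\sqrt d\rfloor$, Cauchy–Schwarz gives

$$m\le\rho_d\Big(1+\frac{(m-1)^2}{d-1}\Big)\le\rho_d\,\frac{2m}{m+1}.\qquad∎$$

*Time Complexity.* Once (4) is solved, $\mathtt{RootSplit}$ takes $O(d)$ arithmetic and square-root operations per job and ES.

## 4 Angle Splitting Algorithm

We now take $d=2$ and determine how quickly further instances recover the remaining utility. For $s>0$, abbreviate $y(v,(1,s))$ to

$$y(v,s)=\big(v_1^2+s\,v_1v_2,\ \ v_2^2+v_1v_2/s\big).$$

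> **Algorithm 2: $\mathtt{AngleSplit}(a,h)$**
>
> 1. Set $v\leftarrow(\sqrt{a_1},\sqrt{a_2})$ and $\eta\leftarrow\pi/(2h+2)$.
> 2. Return $\{y(v,\tan i\eta):\ i=1,\dots,h\}$.

This rule has the optimal order of loss. The optimal constant is obtained below by letting the parameters $s$ depend on the job.

**Theorem 2.** *(a) For every $h$, $\mathtt{AngleSplit}$ retains a fraction at least $1-\tan^2\frac{\pi}{4h+4}$ as $\sigma\to0$.*

*(b) As $h\to\infty$,*

$$\alpha^\circ(2,h)=1-\frac{\kappa^2+o(1)}{h^2},\qquad\kappa=\int_0^1\frac{d\tau}{\sqrt{(1+\tau)(1+\tau^2)}}.$$

*Proof of (a).* Let $q_1+q_2=1$ and $s=\tan\psi$. We have $\langle q,y(v,s)\rangle=v^{\mathsf T}Yv$, where $Y$ has diagonal $(q_1,q_2)$ and off-diagonal entries $(q_1s+q_2/s)/2$. The eigenvalues of $Y$ are $(1\pm\sqrt{1+D^2})/2$, where

$$D=q_1s-\frac{q_2}s=\frac{q_1-q_2-\cos2\psi}{\sin2\psi}.$$

The smaller eigenvalue is nonpositive. So by Lemma 1, the sum of $v_j^{\mathsf T}Yv_j$ over an admissible set is at most the larger one.

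Write $(q_1-q_2)\cos\eta=\cos\omega$ with $\omega\in[\eta,\pi-\eta]$. Some $\psi=i\eta$ with $1\le i\le h$ has $|\omega-2\psi|\le\eta$. Then $\cos(2\psi+\eta)\le\cos\omega\le\cos(2\psi-\eta)$, which is equivalent to $|D|\le\tan\eta$. Hence $c_\Phi(S,q)\le(1+\sec\eta)/2$.

All shares are $O_h(\sigma)$. Lemma 2(ii) therefore gives the fraction $2/(1+\sec\eta)=1-\tan^2(\eta/2)$. ∎

*Proof of (b).* For $t\ge0$, let $\varphi_t(\tau)=\sqrt{(1+\tau^2)(1+t\tau)}$. The *$t$-length* of an interval is the integral of $1/\varphi_t$ over it. Let $F(t)$ be the $t$-length of $[0,1]$. Then $F(1)=\kappa$, and $F(t)$ decreases to $0$ as $t\to\infty$.

For $t>0$ and $\tau\in[0,1]$,

$$\frac1{1+t\tau}+\frac1{1+\tau/t}=1+\frac{1-\tau^2}{(1+t\tau)(1+\tau/t)}\le\frac2{1+\tau}.$$

By concavity of the square root and integration,

$$F(t)+F(1/t)\le2\kappa. \tag{6}$$

Fix $\gamma\in(0,1/5)$. Asymptotic notation below refers to $\varepsilon\to0$, with constants depending only on $\gamma$. For $\tau\in[0,1]$, define $\hat\tau>0$ by $1+\hat\tau^2=(1+\varepsilon)(1+\tau^2)$. Say that $s>0$ *covers* $\tau$ for $t$ if

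$$\frac{(s-\tau)^2}s\le t(\hat\tau^2-\tau^2)+2(\hat\tau-\tau). \tag{7}$$

At the price $q=(1,\tau^2)$, we have $\langle q,y(v,s)\rangle=(v_1+\tau v_2)^2+v_1v_2(s-\tau)^2/s$. So for $t=v_2/v_1$, condition (7) gives

$$\langle q,y(v,s)\rangle\le(v_1+\hat\tau v_2)^2. \tag{8}$$

For $\tau\in[\gamma,1]$ and $t\le1/\gamma$, the right side of (7) is $E=(1+O(\varepsilon))\,\varepsilon\varphi_t(\tau)^2/\tau$. The solutions $s$ form the interval with endpoints $\tau+E/2\pm\sqrt{E\tau+E^2/4}$. The functions $\varphi_t\ge1$ are uniformly Lipschitz on $[0,2]$, so we obtain the following fact.

(†) *For these $\tau$ and $t$, the covering values $s$ extend a $t$-length $(1+O(\sqrt\varepsilon))\sqrt\varepsilon$ on each side of $\tau$. This remains true if $O(\varepsilon^2)$ is added to $E$.*

**Guarantee.** A job with $v_1v_2=0$ receives the single allocation $a$, which satisfies the bound in (8) and its mirror image. Otherwise put $t=v_2/v_1$ and $t'=\min\{t,1/\gamma\}$. Covering for $t'$ implies covering for $t$.

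By (†), $[\gamma,1]$ is covered by at most $(F(t')+o(1))/(2\sqrt\varepsilon)$ points equally spaced in $t'$-length. This is the spacing principle of polygonal approximation [13].

The interval $[0,\gamma]$ is covered by the positive multiples of $\sqrt\varepsilon/2$ up to $\gamma+\sqrt\varepsilon$. Indeed, any $s\in[\tau+\sqrt\varepsilon/2,\tau+\sqrt\varepsilon]$ has

$$\frac{(s-\tau)^2}s\le\frac{\varepsilon}{\tau+\sqrt\varepsilon/2}\le2\big(\sqrt{\tau^2+\varepsilon}-\tau\big)\le2(\hat\tau-\tau).$$

Give the job $y(v,s)$ for all these $s$, and repeat the construction with the two resources exchanged. By (6), the job receives at most $(\kappa+F(1/\gamma)+4\gamma+o(1))/\sqrt\varepsilon$ allocations.

Sum (8) over an admissible set and apply Lemma 1. This gives $c_\Phi(S,q)\le1+\hat\tau^2=(1+\varepsilon)\|q\|_1$. The prices $(\tau^2,1)$ are handled by the second half of the construction.

For fixed $\varepsilon$, all shares tend to $0$ uniformly with $\sigma$. Lemma 2(ii) therefore gives the fraction $1/(1+\varepsilon)$. Letting $\varepsilon\to0$ and then $\gamma\to0$ proves $\limsup_h h^2(1-\alpha^\circ(2,h))\le\kappa^2$.

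**Impossibility.** Suppose an $h$-rule has $\alpha_\sigma(\Phi)\ge1/(1+\varepsilon)$. Consider the demand $(b,b)$ with $b=\min\{\sigma/2,\varepsilon^2\}$. Each allocation in $\Phi(b,b)$ is at least $b(1+s,1+1/s)$ for some $s>0$. Fix one such parameter per allocation.

Let $\tau\in[\gamma,1-\gamma]$, with $\varepsilon$ small enough that $\hat\tau\le1$. Take $n=\lfloor\hat\tau/(b(1+\hat\tau))\rfloor$ jobs of demand $(b,b)$. Their allocations $b(1+\hat\tau,1+1/\hat\tau)$ fit. Add jobs of size at most $\sigma$ that use only the first resource and have total demand $1-nb(1+\hat\tau)$. The resulting set is admissible.

By Lemma 2(i) with $q=(1,\tau^2)$, one of the fixed parameters $s$ satisfies

$$nb\,(1+s+\tau^2+\tau^2/s)+1-nb(1+\hat\tau)\le1+\hat\tau^2.$$

Since $\hat\tau^2/(nb)=\hat\tau(1+\hat\tau)+O(\varepsilon^2)$, this rearranges to (7) with $t=1$ and error $O(\varepsilon^2)$.

The interval $[\gamma,1-\gamma]$ has $1$-length at least $\kappa-2\gamma$. By (†), at least $(\kappa-2\gamma-o(1))/(2\sqrt\varepsilon)$ parameters lie below $1$. Exchanging the resources shows that as many lie above $1$. Thus $h\sqrt\varepsilon\ge\kappa-2\gamma-o(1)$.

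For large $h$, this fails at $\varepsilon=(\kappa-3\gamma)^2/h^2$, whatever $\sigma$ is. Letting $\gamma\to0$ completes the proof. ∎

*Time Complexity.* With the tangents precomputed, $\mathtt{AngleSplit}$ takes $O(h)$ operations per job and ES.

## 5 Slack Splitting Algorithm

This section removes the restriction to small jobs. Two allocations can now exclude each other, so bounding total loads is no longer enough. We begin with two resources, where a simple rule is optimal.

**Theorem 3.** *Keeping a feasible allocation whose largest share is smallest retains at least $1/d$ of the optimal utility. Moreover, $\alpha(2,h)=1/2$ for every $h$.*

*Proof.* At each ES, group the jobs of an optimal solution by a resource on which their optimal share is largest. Within a group, these largest shares sum to at most $1$. The rule does not increase any job's largest share, so each group still fits. Keep the most valuable of the $d$ groups.

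For $d=2$, let $v=(\frac12,\frac12)$, and let $w$ be a unit vector near $(1,1)/\sqrt2$. Then $u=w-\langle v,w\rangle v$ is positive. Put $v'=u/\sqrt{\langle u,w\rangle}$. We have $\langle v,w\rangle v+\langle v',w\rangle v'=w$, so the two jobs with root vectors $v,v'$ form an admissible set.

Also $\langle v,w\rangle^2+\langle v',w\rangle^2=1$. Serving both jobs therefore forces equality throughout (3), so the first job must receive exactly $y(v,w)$. As $w$ varies, this allocation takes infinitely many values. Choose one that the rule does not offer, and give both jobs utility $1$. ∎

The first part of this proof does not use (1). Its guarantee thus also holds for the integer units and arbitrary processing times of [1], provided deadlines are hard.

For large $d$, the fraction $1/d$ can be improved. The rule $\mathtt{SlackSplit}$ gives each stage its minimum possible time and distributes the remaining slack by mixing three distributions.

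> **Algorithm 3: $\mathtt{SlackSplit}(a)$**
>
> 1. Set $\delta\leftarrow1-\|a\|_1$. If $\delta=0$, return the indicator vector of the support of $a$.
> 2. Set $g_r\leftarrow\sqrt{a_r/\delta}$ and $z_r\leftarrow\min\{g_r,1\}$ for each $r$.
> 3. Set $\pi_r\leftarrow\frac13\big(\frac1d+\frac{z_r}{\|z\|_1}+\frac{z_r^2}{\|z\|^2}\big)$ for each $r$.
> 4. Return $x$ with $x_r=a_r/(a_r+\delta\pi_r)$.

The output is feasible because $\sum_r(a_r+\delta\pi_r)=1$.

**Theorem 4.** *Under $\mathtt{SlackSplit}$, every admissible set can be partitioned into $O(d^{2/3})$ groups that fit. There is an absolute constant $c>0$ such that, for all $d\ge2$ and $h\ge1$,*

$$c\,d^{-2/3}\le\alpha(d,h)\le20\,(h/d)^{2/3}.$$

We first restate admissibility. Sums over $i\ne j$ run over ordered pairs. A matrix and its transpose have the same norm, so Lemma 1 says that a set is admissible exactly when

$$\sum_{i\ne j}t_it_j\langle v_i,v_j\rangle\le\sum_j\delta_jt_j^2\quad\text{for all }t.$$

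If $\delta_j=0$, letting $t_j\to\infty$ shows that job $j$ shares no resource with another job. Such jobs can join any group, and we ignore them. For the other jobs, admissibility is equivalent to

$$\sum_{i\ne j}t_it_j\langle g_i,g_j\rangle\le\sum_jt_j^2\quad\text{for all }t. \tag{9}$$

We measure a share by its *odds*, $o_{jr}=x_{jr}/(1-x_{jr})=g_{jr}^2/\pi_{jr}$.

**Lemma 3.** *Given nonnegative pair weights $\omega_{ij}$, let $W(T)=\sum_{i\ne j\in T}\omega_{ij}$. If $W(T)\ge1$, then $T$ has a partition into at most $6\sqrt{W(T)}$ parts, each of weight below $1$.*

*Proof.* We use induction on $|T|$. Put $W=W(T)$ and $p=\lceil2\sqrt W\rceil\le3\sqrt W$. Assigning elements independently and uniformly to $p$ parts gives expected total weight $W/p$ within parts. Fix an outcome that is no worse.

Every part is a proper subset of $T$. By induction, a part of weight $W'\ge1$ splits into at most $6\sqrt{W'}\le6W'$ parts. The total number is at most $p+6W/p\le6\sqrt W$. ∎

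**Lemma 4.** *Let $T$ be admissible, with $\|z_j\|^2\le m$ for all $j\in T$, where $m\ge1$. Under $\mathtt{SlackSplit}$, at least half of $T$ can be placed in at most $33\sqrt{md}$ groups that fit. If no $g_{jr}$ exceeds $1$, all of $T$ can be so placed.*

*Proof.* Put $L=\sqrt{md}$ and $\omega_{ij}=9\|z_i\|_1\|z_j\|_1\langle z_i,z_j\rangle$. Since $0\le z_j\le g_j$, inequality (9) gives $\|\sum_jt_jz_j\|^2\le(m+1)\|t\|^2$. The matrix $Z$ with rows $z_j$ thus has squared norm at most $2m$. Applying (9) again, with $t_j=\|z_j\|_1$, gives

$$W(T)\le9\sum_j\|z_j\|_1^2=9\|Z\mathbf1\|^2\le18L^2.$$

Assign the jobs independently and uniformly to $p=\lceil20L\rceil$ parts. Call job $j$ *blocked* if some $g_{jr}>1$ and the sum of $\langle g_i,g_j\rangle$ over the other jobs $i$ in its part exceeds $1/(5L)$.

By Markov's inequality and (9) with $t=\mathbf1$, the expected number of blocked jobs is at most $5L|T|/p\le|T|/4$. The expected total weight within parts is at most $L$. Hence some outcome has at most $|T|/2$ blocked jobs and total weight at most $2L$.

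Discard the blocked jobs, and apply Lemma 3 to each part of weight at least $1$. We obtain at most $p+12L\le33L$ groups, each of weight below $1$. It remains to check the load of a group $G$ on a resource $r$.

**Case 1: some $j\in G$ has $g_{jr}>1$.** Then $\pi_{jr}\ge1/(3m)$, while $\pi_{ir}\ge1/(3d)$ for every $i$. Since $j$ is not blocked,

$$o_{jr}\sum_{i\in G\setminus\{j\}}o_{ir}\le9L^2\Big(\sum_{i\in G\setminus\{j\}}\langle g_i,g_j\rangle\Big)^2\le\frac9{25}.$$

As $o_{jr}>1$, the other shares sum to at most $1/(2o_{jr})\le1/(1+o_{jr})=1-x_{jr}$.

**Case 2: $g_{jr}=z_{jr}$ for every $j\in G$.** Then $o_{jr}\le3z_{jr}\|z_j\|_1$, so $\sum_{i\ne j\in G}o_{ir}o_{jr}\le W(G)<1$. If the load $X=\sum_{j\in G}x_{jr}$ exceeded $1$, we would have

$$\sum_{i\ne j\in G}o_{ir}o_{jr}\ge\sum_{j\in G}x_{jr}\,\frac{X-x_{jr}}{1-x_{jr}}\ge X>1,$$

a contradiction. ∎

*Proof of Theorem 4.* **Guarantee.** Fix $r$ and put $s=\sum_jz_{jr}^2$. Inequality (9) with $t_j=z_{jr}$ gives $s^2-\sum_jz_{jr}^4\le s$. Since $z_{jr}\le1$, it follows that $s\le2$. Hence $\sum_j\|z_j\|^2\le2d$.

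By Lemma 4 with $m=1$, all jobs with $\|z_j\|^2<1$ can be placed in at most $33\sqrt d$ groups. At most $2d$ jobs remain.

Whenever $n\le2d$ jobs remain, at least half of them have $\|z_j\|^2\le4d/n$. Lemma 4 then places at least $n/4$ jobs in at most $66d/\sqrt n$ groups. Repeat this step while $n>d^{2/3}$, and put each job left at the end in its own group.

The values of $n$ decrease geometrically, so the total number of groups is $O(d^{2/3})$. Keeping the most valuable group at each ES proves the first inequality.

**Impossibility.** Fix an $h$-rule. We construct an admissible set in which no two jobs fit under the rule.

Put $m=\lceil9(h^2d)^{1/3}\rceil$ and $n=\lfloor d/m\rfloor$. Since $2m/d\le20(h/d)^{2/3}$, we may assume $m\le d/2$. Then $d\le2nm$. With $u=d^{1/3}$, we also have $n^22^{-m/2}\le u^42^{-4u}<1$.

Every positive vector $g$ describes a job, namely the one with $v=g/\sqrt{1+\|g\|^2}$. For *any* feasible allocation $x$ of this job, define $\pi_r=(a_r/x_r-a_r)/\delta$. Then $\pi\ge0$ and $\sum_r\pi_r\le1$. The odds of $x_r$ are $g_r^2/\pi_r$, read as $\infty$ if $\pi_r=0$.

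Let $H$ be the set of resources on which at least one of the rule's allocations has $\pi_r>16h/d$. Define $H'$ in the same way with the threshold $2h/m$. Then $|H|<d/16$ and $|H'|<m/2$.

For a set $B$ of $m$ resources and positive integers $f_1<\dots<f_d$, let $J(B,f)$ be the job with

$$g_r=\begin{cases}m^{f_r},&r\in B,\\ m^{-f_r}/(4n),&r\notin B.\end{cases}$$

Following an idea of Yao [14], we use Ramsey's theorem to make $H$ and $H'$ independent of $f$. Color each set $\{f_1,\dots,f_d\}$ by the list of pairs $(H,H')$ of the jobs $J(B,f)$, over all $B$. There are finitely many colors. So there are positive integers $\nu_1<\dots<\nu_{2d}$ whose $d$-element subsets all have the same color. For $f$ drawn from these integers, write the two sets as $H(B)$ and $H'(B)$.

Choose disjoint $m$-element sets $B_1,\dots,B_n$ uniformly at random. Given $B_i$, the set $H(B_i)$ contains less than $1/8$ of the other $d-m$ resources. Thus, for $j\ne i$,

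$$\Pr\big[\,|B_j\cap H(B_i)|\ge m/2\,\big]\le2^m8^{-m/2}=2^{-m/2}.$$

By the union bound, some choice avoids all these events. For each ordered pair $i\ne j$, we can then pick a resource

$$r(i,j)\in B_j\setminus\big(H(B_i)\cup H'(B_j)\big).$$

Let job $i$ be $J(B_i,f^i)$. Here $f^i_r=\nu_{2r-1}$ if $r\in B_i$ or $r=r(i,j)$ for some $j$, and $f^i_r=\nu_{2r}$ otherwise. Each sequence $f^i$ is increasing.

On $B_j$, the product $g_{ir}g_{jr}$ equals $1/(4n)$ at $r(i,j)$ and is at most $1/(4nm)$ elsewhere. The same holds on $B_i$ with $r(j,i)$. Outside $B_i\cup B_j$, each product is at most $1/(4nm)^2$. Therefore

$$\langle g_i,g_j\rangle\le\frac{2(2-1/m)}{4n}+\frac{d}{16n^2m^2}\le\frac1n.$$

Since $(\sum_j|t_j|)^2\le n\sum_jt_j^2$, condition (9) holds, and the $n$ jobs form an admissible set.

Now take any allocations that the rule offers to jobs $i$ and $j$. On the resource $r=r(i,j)$,

$$o_{ir}o_{jr}\ge\frac1{16n^2}\cdot\frac d{16h}\cdot\frac m{2h}\ge\frac{m^3}{512h^2d}>1.$$

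This is equivalent to $x_{ir}+x_{jr}>1$. With unit utilities, the rule therefore retains at most $1/n\le2m/d\le20(h/d)^{2/3}$ of the optimum. ∎

*Time Complexity.* $\mathtt{SlackSplit}$ takes $O(d)$ operations per job and ES. The partition is needed only in the analysis.

## 6 Numerical Evaluation

This section evaluates the proved worst-case fractions for small jobs. No simulation is involved.

*Baseline Rules.* $\mathtt{Equal}$ gives every stage the same time, so $x_r=da_r$. $\mathtt{Proportional}$ divides the time in proportion to demand, so $x_r=\|a\|_1$.

An admissible set has $\sum_ja_{jr}\le1$, so both rules produce loads at most $d$. The admissible set with $N$ jobs of demand $e_r/N$ for each $r$ produces load exactly $d$ under both. By Lemma 2, each rule retains exactly $1/d$ in the limit. By continuity, this remains so if all demands must be strictly positive.

| $d$ | 2 | 3 | 4 | 9 |
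|---|---|---|---|---|
| $\mathtt{Equal}$ or $\mathtt{Proportional}$ | 50.0% | 33.3% | 25.0% | 11.1% |
| $\mathtt{RootSplit}$ (optimal) | 85.4% | 74.5% | 66.7% | 50.0% |

For $d=2$, $\mathtt{AngleSplit}$ retains at least $92.8\%$ with two instances, $96.0\%$ with three, and $99.0\%$ with seven.

## 7 Conclusion

We measured the worst-case value of joint resource allocation against the best deterministic preset rules, under hard deadlines, divisible resources and inversely proportional stage times. With small jobs and two resources, joint optimization gains a factor of at most $4-2\sqrt2\approx1.17$ over one well-chosen instance, and this factor is tight. With $h$ instances, the loss falls as $\kappa^2/h^2$.

Large jobs behave differently. No fixed number of instances improves the fraction $1/2$ for two resources, or the exponent $2/3$ for many. Randomized rules and soft deadlines are not covered by our results and remain open.
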